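\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\G}{\mathcal{G}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Short Time-Domain Proof of the Response Formulae
for Reconstructing Phase Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yamaguchi and Terada showed how to reconstruct a mean-field population
of phase oscillators, including its time delay, from the linear and
second-order response coefficients of its order parameters.
We give a short proof of their formulae.
Both orders obey one scalar convolution equation, and the second-order
source is a double integral whose limit follows from dominated convergence.
We assume that the nonsynchronized state is linearly stable and that the
frequency distribution is mildly smooth; two square-integrable derivatives
suffice, and analyticity is not needed.
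As in the original derivation, the expansion in the force precedes the
long-time limit. An example shows that this order cannot in general be reversed.
\end{abstract}

\maketitle

Large populations of rhythmic units, from chemical oscillators to neurons,
are commonly modeled by assigning one phase to each unit \cite{kuramoto}.
In the mean-field setting such a model has three ingredients:
a frequency distribution, a coupling function, and a time delay.
Yamaguchi and Terada \cite{YT} found that all three can be read off from
the macroscopic response to a weak rotating force.
Their method rests on two formulae, one for the linear response and one
for the second-order response.

The linear formula comes from Ref.~\cite{TY}, which extends earlier results
for sinusoidal coupling \cite{sakaguchi,daido15}.
The only derivation of the second-order formula known to us is that of
Ref.~\cite{YT}; the later developments \cite{choi,sarkar} concern linear response.
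That derivation is carried out in the Laplace domain.
It continues the frequency integrals analytically, writes the transform of
a product as a contour integral, selects poles in two successive inversions,
and resolves a double pole by partial fractions and two limits.

Here we remain in the time domain, where none of these steps is needed.
The key observation is that, when the time lag in the $n$th mode is measured
in units of $1/n$, the second-order kernel is the first-order kernel
evaluated at the sum of two lags.
Integrating over both lags takes the first moment of that kernel,
which is a derivative with respect to the forcing frequency.
Our tools are borrowed from the stability theory of the unforced Kuramoto model.
A convolution equation for the order parameter was used by Strogatz, Mirollo,
and Matthews \cite{SMM}, and it was combined with Duhamel's formula
in the rigorous works \cite{FGG,dietert}.

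The model is
\begin{equation}
  \frac{d\theta_j}{dt}=\omega_j
  +\frac1N\sum_{l=1}^N\Gamma\bigl(\theta_j(t)-\theta_l(t-\tau)\bigr)
  +H(\theta_j,t),
  \label{eq:model}
\end{equation}
where $\tau\ge0$, the frequencies $\omega_j$ have the probability density $g$, and
\begin{align*}
  \Gamma(\theta)&=-\sum_{m\ge1}K_m\sin(m\theta+\alpha_m),\\
  H(\theta,t)&=-\Theta(t)\sum_{m\ge1}h_m\sin[m(\theta-\nu t)].
\end{align*}
Here $\Theta$ is the unit step, and $\nu$ is the forcing frequency,
called $\omega_{\rm ex}$ in Ref.~\cite{YT}.
We work at $N=\infty$, with the equation of continuity for the density
$F(\theta,\omega,t)$. For $t\le0$ the system is in the nonsynchronized
state $F=g(\omega)/(2\pi)$.
Solving this equation order by order in $\bh=(h_1,h_2,\dots)$ expands
the order parameters \cite{daido92} as
\begin{equation}
  z_n(t)=\iint e^{in\theta}F\,d\theta\,d\omega
  =z_n^{(1)}(t)+z_n^{(2)}(t)+\cdots
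  \label{eq:expansion}
\end{equation}
for $n\ge1$, where $z_n^{(j)}$ has degree $j$ in $\bh$.
As in the derivations of Refs.~\cite{TY,YT}, the response coefficients
are the long-time limits of these terms in the rotating frame.

Let $\wh g(t)=\int g(\omega)e^{i\omega t}d\omega$. We make two assumptions.

{\bf (R) Regularity.}
The function $t\,\wh g(t)$ is integrable and square integrable.

{\bf (S) Stability.}
For every $n\ge1$, the spectrum function
\begin{equation}
  D_n(\lambda)=1-\frac{K_n}{2}e^{-i\alpha_n-\lambda\tau}
  \int_0^\infty e^{-\lambda s/n}\,\wh g(s)\,ds
  \label{eq:D}
\end{equation}
has no zero in ${\rm Re}\,\lambda\ge0$.

Assumption (S) is that of Ref.~\cite{YT}, where $D_n$ is written $\Lambda_{-n}$.
Assumption (R) replaces the analytic continuation of $g$ used there.
It holds if $g,g''\in L^2$, since then $(1+t^2)\wh g\in L^2$.
This includes every density with a bounded analytic extension to a strip
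around the real axis, for which Parseval's identity with a Gaussian cutoff gives
$\int t^4|\wh g|^2dt\le2\pi\sup|g''''|<\infty$.
It also includes the log-normal density simulated in Ref.~\cite{YT},
which is not analytic at the origin.

To state the result, put
\begin{align*}
  \G(\nu)&=\pi g(\nu)+i\,{\rm PV}\!\int\frac{g(\omega)}{\omega-\nu}\,d\omega,\\
  L_n(\nu)&=K_ne^{-i(\alpha_n+n\nu\tau)}.
\end{align*}

{\bf Theorem.}
{\it Assume {\rm (R)} and {\rm (S)}, and let $\nu$ be real.

{\rm (i)} For every $n\ge1$, we have
$e^{-in\nu t}z_n^{(1)}(t)\to\chi_nh_n$ as $t\to\infty$, where
\begin{equation}
  \chi_n=\frac{\G}{2-L_n\G}.
  \label{eq:chi1}
\end{equation}

{\rm (ii)} Let $m,p\ge1$ and $n=m+p$.
The coefficient of $h_mh_p$ in $e^{-in\nu t}z_n^{(2)}(t)$
tends to $(2-\delta_{mp})\chi_n^{mp}$, where
\begin{equation}
  \chi_n^{mp}=\frac{2i\,\G'}{(2-L_n\G)(2-L_m\G)(2-L_p\G)}
  \label{eq:chi2}
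\end{equation}
and the prime denotes $d/d\nu$.
If $h_m$ is the only nonzero amplitude, then
$e^{-2im\nu t}z_{2m}^{(2)}(t)\to\chi_{2m}^{mm}h_m^2$,
and $z_n^{(2)}\equiv0$ for all other $n\ge1$.}

The two response formulae of Ref.~\cite{YT} are \eqref{eq:chi1}
and the case $m=p=1$ of \eqref{eq:chi2}.
Appendix~\ref{app:proof} contains the whole proof.

The reconstruction procedures of Ref.~\cite{YT} are consequences of the Theorem.
Rearranging \eqref{eq:chi1} gives
\begin{equation}
  L_m-L_n=\frac1{\chi_n}-\frac1{\chi_m},\quad
  g=\frac1\pi{\rm Re}\,\frac{2\chi_m}{1+L_m\chi_m}.
  \label{eq:inverse}
\end{equation}
The first identity holds on the dense set where $\G\ne0$,
and the second holds everywhere.
It therefore suffices to find one of the functions $L_m$.

{\bf Procedure-1} detects the delay.
For $m\ne n$, the mean of $(L_m-L_n)e^{i\nu t}$ over a $\nu$ interval
of growing length tends to
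\begin{equation}
  L_{mn}(t)=K_me^{-i\alpha_m}\delta_{t,m\tau}
  -K_ne^{-i\alpha_n}\delta_{t,n\tau},
  \label{eq:peaks}
\end{equation}
with Kronecker deltas.
Unless $\Gamma\equiv0$, the positions of these peaks determine $\tau$.

{\bf Procedure-2A} treats $\tau>0$.
The peaks are then separate, and $L_{mn}(m\tau)=K_me^{-i\alpha_m}$.

{\bf Procedure-2B} treats $\tau=0$, where the peaks merge.
The second-order response then supplies
\begin{equation}
  L_1=\frac{2\chi_2^{11}}{i\chi_2\chi_1'}-\frac1{\chi_1}
  \label{eq:L1}
\end{equation}
at any frequency with $\G\G'\ne0$, and such frequencies exist.
These consequences are checked in Appendix~\ref{app:inference}.

In summary, under (R) and (S) the response formulae follow from one
convergence lemma applied twice, for any coupling function and any delay.
Appendix~\ref{app:scope}, which the proof does not use, describes their scope.
For smooth coupling, \eqref{eq:expansion} is a true Taylor expansion
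on bounded time intervals.
It is not uniform in time in general, and a force with two modes can
invalidate even \eqref{eq:chi1} if $t\to\infty$ is taken first.

\onecolumngrid
\appendix

\section{Linear and nonlinear responses in the time domain}
\label{app:proof}

\subsection{Equations in the rotating frame}

A coefficient of order one or two involves at most two amplitudes,
so we may suppose that finitely many $h_m$ are nonzero.
Put $\phi=\theta-\nu t$, $x=\omega-\nu$, and $Z_n=e^{-in\nu t}z_n$.
The velocity field in the equation of continuity becomes
\begin{equation}
  \frac{d\phi}{dt}=x+\frac1{2i}\sum_{m\ne0}U_m(t)e^{-im\phi},\qquad
  U_m(t)=\Theta(t)h_m+L_mZ_m(t-\tau),\quad U_{-m}=-U_m^*\quad(m\ge1).
  \label{eq:U}
\end{equation}
Let $a_n(\omega,t)$ be the mean of $e^{in\phi}$ over the oscillators
of natural frequency $\omega$.
Then $Z_n=\int ga_n\,d\omega$, $a_0=1$, and $a_{-n}=a_n^*$.
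For $n\ne0$, both $a_n$ and $U_n$ vanish at negative times.
By \eqref{eq:U}, $\partial_ta_n=inxa_n+\frac n2\sum_mU_ma_{n-m}$.
We integrate this equation and write the time lag as $s/n$:
\begin{equation}
  a_n(t)=\frac12\int_0^\infty e^{ixs}
  \Bigl[U_n+\sum_{\substack{m+p=n\\ m,p\ne0}}U_ma_p\Bigr]
  \Bigl(t-\frac sn\Bigr)\,ds\qquad(n\ge1).
  \label{eq:duhamel}
\end{equation}
The integrand vanishes for $s>nt$, so we may average over $\omega$
under the integral sign.

This average turns $e^{ixs}$ into the kernel $k(s)=e^{-i\nu s}\wh g(s)$.
It satisfies
\begin{equation}
  \int_0^\infty k(s)\,ds=\G,\qquad
  \int_0^\infty\!\!\int_0^\infty k(s+s')\,ds\,ds'
  =\int_0^\infty s\,k(s)\,ds=i\G'.
  \label{eq:moments}
\end{equation}
Indeed, (R) and $|k|\le1$ make these integrals absolutely convergent,
and make $g$ continuously differentiable.
The first identity is the limit $\eta\downarrow0$ of
$\int_0^\infty e^{-\eta s}k\,ds=\int g\,(\eta+ix)/(\eta^2+x^2)\,d\omega$.
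The second follows by differentiating the first in $\nu$.

\subsection{Convergence lemma}

Write $(f*y)(t)=\int_0^tf(s)y(t-s)\,ds$.
The feedback term $L_nZ_n(t-\tau)$ in $U_n$ contributes $\kappa_n*Z_n$
to the average of \eqref{eq:duhamel}, where
\[
  \kappa_n(t)=\tfrac12\,nL_n\,\Theta(t-\tau)\,k\bigl(n(t-\tau)\bigr).
\]

{\bf Lemma.}
{\it There is $r_n\in L^1(0,\infty)$ such that, for continuous $f$,
the unique continuous solution of $y=f+\kappa_n*y$ on $[0,\infty)$
is $y=f+r_n*f$.
If $f$ has a finite limit $f(\infty)$, then
$y(t)\to2f(\infty)/(2-L_n\G)$.}

This is a special case of the Paley--Wiener theorem on resolvents
\cite{GLS}, but under (R) the classical Cauchy--Schwarz argument
of Carlson and Beurling proves it directly.
We use only the half-line form of Plancherel's theorem \cite{rudin}:
the Laplace transforms of functions in $L^2(0,\infty)$ are exactly the
holomorphic functions on ${\rm Re}\,\lambda>0$ whose $L^2$ norms on
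vertical lines are bounded. Call this class $\mathcal H^2$.

{\it Proof.}
By (R), both $\kappa_n$ and $t\kappa_n$ are in $L^2$.
Hence the Laplace transform $\wt\kappa$ of $\kappa_n$ and its derivative
are in $\mathcal H^2$.
By \eqref{eq:D}, $1-\wt\kappa(\lambda)=D_n(\lambda+in\nu)$.
On the closed right half-plane this function is continuous,
has no zero by (S), and tends to $1$ at infinity by the
Riemann--Lebesgue lemma. Its reciprocal is therefore bounded, and
\[
  R=\frac{\wt\kappa}{1-\wt\kappa}\qquad\text{and}\qquad
  \frac{dR}{d\lambda}=\frac{d\wt\kappa/d\lambda}{(1-\wt\kappa)^2}
\]
are also in $\mathcal H^2$.
Thus $R$ is the transform of a function $r_n$ with $(1+t)r_n\in L^2$,
and $r_n\in L^1$ by the Cauchy--Schwarz inequality.
The identity $(1+R)(1-\wt\kappa)=1$ says that
$f\mapsto f+r_n*f$ and $y\mapsto y-\kappa_n*y$ are inverse maps.
Finally, dominated convergence gives
$y(t)\to[1+R(0)]f(\infty)=f(\infty)/[1-\wt\kappa(0)]$,
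and $\wt\kappa(0)=L_n\G/2$. \hfill$\square$

\subsection{Linear response}

The first-order part of \eqref{eq:duhamel} and its average are
\begin{equation}
  a_n^{(1)}(t)=\frac12\int_0^\infty e^{ixs}\,
  U_n^{(1)}\Bigl(t-\frac sn\Bigr)ds,\qquad
  Z_n^{(1)}=\frac{h_n}2\int_0^{nt}k(s)\,ds+\kappa_n*Z_n^{(1)}.
  \label{eq:first}
\end{equation}
The source tends to $h_n\G/2$ by \eqref{eq:moments}, so the Lemma proves (i).
It also shows that $U_n^{(1)}$ and $a_n^{(1)}$ are proportional to $h_n$,
and that $U_n^{(1)}$ is bounded, with limit
\begin{equation}
  u_n=h_n+L_n\chi_nh_n=\frac{2h_n}{2-L_n\G}.
  \label{eq:u}
\end{equation}

\subsection{Nonlinear response}

The average of the second-order part of \eqref{eq:duhamel}
is the same equation with a new source:
\begin{equation}
  Z_n^{(2)}=\sum_{\substack{m+p=n\\ m,p\ne0}}Q_{mp}+\kappa_n*Z_n^{(2)},\qquad
  Q_{mp}(t)=\frac12\int d\omega\,g\int_0^\infty e^{ixs}
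  \bigl[U_m^{(1)}a_p^{(1)}\bigr]\Bigl(t-\frac sn\Bigr)ds.
  \label{eq:second}
\end{equation}
The term $Q_{mp}$ is proportional to $h_{|m|}h_{|p|}$.
For $m,p\ge1$, we insert $a_p^{(1)}$ from \eqref{eq:first} and obtain
\begin{equation}
  Q_{mp}(t)=\frac14\int_0^\infty\!\!\int_0^\infty k(s+s')\,
  U_m^{(1)}\Bigl(t-\frac sn\Bigr)\,
  U_p^{(1)}\Bigl(t-\frac sn-\frac{s'}p\Bigr)\,ds\,ds'
  \ \xrightarrow{t\to\infty}\ \frac{i\G'}4\,u_mu_p
  \label{eq:key}
\end{equation}
by dominated convergence and \eqref{eq:moments}.
The Lemma multiplies this limit by $2/(2-L_n\G)$,
and by \eqref{eq:u} the result is $\chi_n^{mp}h_mh_p$.
The monomial $h_mh_p$ comes only from the ordered pairs $(m,p)$ and $(p,m)$,
which accounts for the factor $2-\delta_{mp}$.
If only $h_m$ is nonzero, the only source with $n\ge1$ is $Q_{mm}$.
This proves (ii). \hfill$\square$

\section{Inference of the system parameters}
\label{app:inference}

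Equation \eqref{eq:chi1} gives $1+L_n\chi_n=2/(2-L_n\G)$ everywhere,
and $1/\chi_n=2/\G-L_n$ where $\G\ne0$. These yield \eqref{eq:inverse}.
By \eqref{eq:moments}, $\G$ is the continuous boundary value of a
holomorphic function on ${\rm Im}\,\nu<0$.
If it vanished on an interval, the reflection principle would give
$\G\equiv0$, contradicting ${\rm Re}\,\G=\pi g$.
Hence \eqref{eq:inverse} determines the continuous function $L_m-L_n$
for all $\nu$.

The mean of $e^{i\nu c}$ over an interval of length $W$ equals $1$ for $c=0$,
and has modulus at most $2/(W|c|)$ otherwise. This gives \eqref{eq:peaks}.
If $\tau>0$ and $K_m\ne0$, then $m\tau$ is the only peak shared by all
$L_{mn}$ with $n\ne m$; if $\tau>0$ and $K_m=0$, they share none.
If $\tau=0$, there is no peak away from the origin.
This justifies Procedure-1 and Procedure-2A.

For Procedure-2B, differentiate \eqref{eq:chi1}, using $L_1'=-i\tau L_1$,
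and compare with \eqref{eq:chi2}:
\[
  \chi_1'+i\tau L_1\chi_1^2=\frac{2\G'}{(2-L_1\G)^2},\qquad\text{so}\qquad
  \chi_2^{11}=\frac{i\,(\chi_1'+i\tau L_1\chi_1^2)}{2-L_2\G}.
\]
Multiplication by $2\chi_1=\G\,(1+L_1\chi_1)$ gives
\begin{equation}
  2\chi_1\chi_2^{11}
  =i\chi_2\,(1+L_1\chi_1)\,(\chi_1'+i\tau L_1\chi_1^2).
\end{equation}
For $\tau>0$ this is the quadratic equation for $L_1$ found in Ref.~\cite{YT}.
For $\tau=0$ it is \eqref{eq:L1} wherever $\G\G'\ne0$.
That condition holds whenever $g'(\nu)\ne0$, because $g\ge0$ then forces
$g(\nu)>0$. Such a $\nu$ exists, since a probability density is not constant.

\section{Scope of the expansion}
\label{app:scope}

The following remarks are not used above.

\subsection{Remainder at finite time}

Suppose that $\sum m^3|K_m|<\infty$, and let $\bh=\epsilon\bh^0$
with $\bh^0$ finitely supported and $0<\epsilon\le1$.
Then $z_n=z_n^{(1)}+z_n^{(2)}+O(n^3\epsilon^3)$ on every interval $[0,T]$.

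To see this, put $c_m=|K_{|m|}|+|h^0_{|m|}|$ and $S=\sum_m|U_m|$.
The constants below are independent of $\omega$, of $t\le T$,
and of the mode numbers.
Since $|a_p|\le1$, Eq.~\eqref{eq:duhamel} gives
$|a_n|\le\frac{|n|}2\int_0^tS$, and hence $S\le C\epsilon+C\int_0^tS$.
Gronwall's inequality yields $a_n=O(|n|\epsilon)$ and $U_m=O(|m|c_m\epsilon)$.
The quadratic terms in \eqref{eq:duhamel} thus contribute $O(n^2\epsilon^2)$,
and $e_n=\sup_\omega|a_n-a_n^{(1)}|$ obeys
\[
  e_n(t)\le Cn^2\epsilon^2+\tfrac12\,n|K_n|\int_0^te_n\qquad(n\ge1).
\]
As $n|K_n|$ is bounded, $e_n=O(n^2\epsilon^2)$. It follows that
$U_ma_p-U_m^{(1)}a_p^{(1)}=O\bigl(c_m(m^2|p|+p^2)\epsilon^3\bigr)$.
Summing over $m+p=n$, we obtain the same inequality for
$\sup_\omega|a_n-a_n^{(1)}-a_n^{(2)}|$, with $Cn^3\epsilon^3$ as its first term.
Gronwall's inequality gives the claim.

\subsection{Difference modes}

A force with several modes also produces terms in \eqref{eq:second}
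with a negative index, which the reconstruction does not use.
For $m<0<p$, Eq.~\eqref{eq:key} holds unchanged, with $u_m=-u_{-m}^*$.
For $p=-q<0$, its kernel is replaced by $k(s-s')$ and its last factor by
$U_q^{(1)}(t-s/n-s'/q)^*$.
Substitute $s'=t\sigma$ and $s=t\sigma+\rho$.
The integrand is bounded by $C|k(\rho)|$ and vanishes for $\sigma>q$.
It tends to $k(\rho)u_mu_q^*$ for $0<\sigma<nq/(n+q)$,
and to zero for $\sigma>nq/(n+q)$.
Since $\int_{-\infty}^\infty k=2\pi g(\nu)$, dominated convergence gives
\[
  \frac{Q_{m,-q}(t)}t\to\frac\pi2\,\frac{nq}{n+q}\,g(\nu)\,u_mu_q^*
  \qquad(m=n+q).
\]
In the solution $y=f+r_n*f$ this growth rate is multiplied by $2/(2-L_n\G)$.
Thus, if $g(\nu)>0$, the coefficient of $h_{n+q}h_q$ in $Z_n^{(2)}$
grows linearly in time, and (ii) cannot be extended to it.
This is the echo mechanism of Ref.~\cite{echo} under a sustained force.

\subsection{Order of the limits}

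The statement $\lim_{t\to\infty}Z_n=\chi_nh_n+O(\|\bh\|^2)$,
with the limit taken at fixed $\bh$, is false in general.
Take $\Gamma\equiv0$, $g(\nu)>0$, and $\bh=\epsilon(1,b,0,\dots)$
with a small fixed $b>0$.
Then $\dot\phi=x+\epsilon v(\phi)$, where $v=-\sin\phi-b\sin2\phi$
decreases on one arc $J$ and increases on its complement.
The population mean of $-v'(\phi)=\cos\phi+2b\cos2\phi$
is ${\rm Re}(Z_1+2bZ_2)$.

We use the usual division into drifting and locked oscillators
\cite{kuramoto,daido92}.
On a drifting trajectory, $\epsilon v'(\phi)=\frac d{dt}\log|\dot\phi|$
has time average zero.
If $x=-\epsilon v(\phi_*)$ with $\phi_*\in J$,
almost every trajectory converges to $\phi_*$.
The long-time average of ${\rm Re}(Z_1+2bZ_2)$ is therefore
\[
  \epsilon\int_Jg\bigl(\nu-\epsilon v(\phi)\bigr)\,v'(\phi)^2\,d\phi
  =\epsilon g(\nu)\Bigl[\frac\pi2+\frac{8b}3+O(b^2)\Bigr]+O(\epsilon^2).
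\]
On the other hand,
${\rm Re}(\chi_1h_1+2b\chi_2h_2)=\epsilon g(\nu)\,[\pi/2+\pi b^2]$.
The two differ at order $\epsilon$.
Hence the Theorem has to be stated for the terms of \eqref{eq:expansion},
which are the quantities computed in Ref.~\cite{YT}.

\twocolumngrid

\end{document}
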